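# Distributionally Robust Data Values Can Be Estimated from the Training Set at the Optimal Relative Rate $n^{-1/4}$

Claude

*Autonomous unpublished manuscript*

## Abstract

Distributionally robust data valuation prices a data point by how much it lowers the distributionally robust generalization error (DRGE). Lin et al. (2024) bound this marginal improvement from above by a constant times the *model deviation*, plus a term of order $n^{-1/2}$. A bound of this kind determines neither the sign nor the order of the data values. We show that the values can be estimated without a validation set. For kernel ridge regression with any bounded kernel and any ridge parameter, evaluated with a convex Lipschitz loss, the in-sample DRGE recovers the difference between any two data values with expected error $O(n^{-1/4})$ *times* the model deviation. The constant does not depend on the dimension, the ridge parameter or the data distribution. The same rate holds for individual Shapley and Banzhaf values, and for individual leave-one-out values when the training loss is averaged. For model deviations of order $1/n$, the error is therefore $O(n^{-5/4})$. We prove that no estimator of leave-one-out values has a better exponent, and that the relative error need not vanish if the density ratios are unbounded.

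## 1. Introduction

Data valuation assigns to each training point a share of the performance of a model (Ghorbani & Zou, 2019; Wang & Jia, 2023). Performance is usually measured on a validation set, which a data seller may not have before the buyers are known. Lin et al. (2024) therefore proposed to measure it by the DRGE, the largest expected loss over a $\chi^2$-ball around the sampling distribution.

Since that distribution is unknown, they replace the marginal improvement $\Delta_{i,S}$ of the DRGE by the model deviation $\|f_S-f_{S\cup\{i\}}\|_{\mathcal H}$. Their main result (Theorem 3.3) assumes features bounded by $M_0$, density ratios bounded by $M_1$, and an $L$-Lipschitz loss bounded by $M_2$. It states that, with $n=|S|+1$ and with probability at least $1-\delta$,

$$\Delta_{i,S}\le \kappa\,\|f_S-f_{S\cup\{i\}}\|_{\mathcal H}+2M_1M_2\sqrt{\ln(2/\delta)/2n}$$

for an explicit $\kappa\ge LM_0$.

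For a well-regularized algorithm, data values and model deviations are $O(1/n)$, so the additive term is much larger than the quantity being bounded. That term is easy to remove (Equ. (1) below), but the remaining uncertainty is still as large as the values. Uniform convergence of the empirical DRGE (Duchi & Namkoong, 2021) does not close the gap, since its error is of order $n^{-1/2}$. This leaves a basic question: *How accurately does the training set alone determine the robust data values?*

We answer it by comparing the population and in-sample DRGE through their increments. The table shows the resulting orders for differences of leave-one-out values when the model deviation is of order $1/n$.

| Result | Type | Order |
|---|---|---|
| Lin et al. (2024) | one-sided bound on each value | $n^{-1/2}$ |
| Uniform convergence | estimation error | $n^{-1/2}$ |
| Lipschitz continuity, Equ. (1) | bound on magnitude | $n^{-1}$ |
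| Theorem 3.3 below | expected estimation error | $n^{-5/4}$ |
| Theorem 4.1 below | lower bound for every estimator | $n^{-5/4}$ |

Our contributions are:

- Proving a two-sided, high-probability bound on increments of the DRGE that is uniform over a ball of models (Theorem 3.2).
- Showing that the in-sample values for kernel ridge regression have error $O(n^{-1/4})$ relative to the model deviation (Theorem 3.3).
- Extending this guarantee to algorithms in which data points interact weakly, including regularized kernel logistic regression (Theorem 3.5).
- Showing that the exponent $1/4$ is optimal and that the bound on density ratios cannot be dropped (Theorem 4.1).

## 2. Setting and Preliminaries

**Data valuation.** Let $N=\{1,\dots,n\}$ with $n\ge2$. The points $z_j=(x_j,y_j)$, $j\in N$, are i.i.d. from $P$, and $\hat P$ is their empirical distribution. Labels may be deterministic or random. We write $Pg=\int g\,dP$. Given a utility $U$ and weights $\pi_0,\dots,\pi_{n-1}\ge0$, the value of $z_i$ is

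$$\sum_{S\subseteq N\setminus\{i\}}\pi_{|S|}\big(U(S\cup\{i\})-U(S)\big).$$

Leave-one-out (LOO) uses $\pi_k=\mathbb 1\{k=n-1\}$, the Shapley value uses $\pi_k=k!(n-k-1)!/n!$, and the Banzhaf value uses $\pi_k=2^{1-n}$.

**Kernel-based algorithms.** Let $\mathcal H$ be a separable reproducing kernel Hilbert space with norm $\|\cdot\|$ and measurable feature map $\Phi$, where $\|\Phi(x)\|\le M_0$. For a random element $F$ of $\mathcal H$, put $\|F\|_2=(\mathbb E\|F\|^2)^{1/2}$. An algorithm maps $(z_j)_{j\in S}$ to $f_S\in\mathcal H$. We assume that it is deterministic, measurable and invariant under reordering, and that $\|f_S\|_2<\infty$.

Kernel ridge regression (KRR) minimizes

$$\sum_{j\in S}(f(x_j)-y_j)^2+\lambda_{|S|}\|f\|^2 .$$

We allow the *fixed* convention $\lambda_k=\lambda$ used by Lin et al. (2024) and the *averaged* convention $\lambda_k=k\lambda$. In both, $\lambda\ge0$ may depend on $n$. When $\lambda=0$ we take the minimizer of least norm.

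**Model deviation.** We measure errors against the root-mean-square model deviation and its weighted sum:

$$\beta_k=\|f_S-f_{S\cup\{i\}}\|_2\quad(|S|=k-1,\ i\notin S),\qquad \bar\beta=\sum_{S\subseteq N\setminus\{i\}}\pi_{|S|}\beta_{|S|+1}.$$

For LOO, $\bar\beta=\beta_n$.

**Loss.** The evaluation loss $\ell(t,y)$ is convex and $L$-Lipschitz in $t$, with $\mathbb E|\ell(0,y)|<\infty$. It may be unbounded or nonsmooth, and it may differ from the training loss. The squared loss is covered when residuals are bounded, by continuing it linearly outside their range. We write $\ell_f(z)=\ell(f(x),y)$. Throughout, $C$ is an absolute constant that may change between occurrences.

## 3. Estimating Distributionally Robust Data Values

Sec. 3.1 defines the estimator and gives a bound that holds for arbitrary models. Sec. 3.2 states the main theorem, and Sec. 3.3 extends it beyond KRR.

### 3.1. DRGE and Its In-Sample Version

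**Definition 3.1.** Fix $\varepsilon>0$ and $M_1>1$, and let

$$\rho_P(V)=\sup\big\{P[wV]:\ 0\le w\le M_1,\ Pw=1,\ Pw^2\le1+\varepsilon\big\}.$$

The DRGE is $R(f)=\rho_P(\ell_f)$, and the in-sample DRGE is $\hat R(f)=\rho_{\hat P}(\ell_f)$. Their marginal improvements are

$$\Delta_{i,S}=R(f_S)-R(f_{S\cup\{i\}}),\qquad \hat\Delta_{i,S}=\hat R(f_S)-\hat R(f_{S\cup\{i\}}).$$

The data values for the utilities $-R(f_S)$ and $-\hat R(f_S)$ are denoted by $\varphi_i$ and $\hat\varphi_i$.

Here $w=dQ/dP$, and the last constraint says that $\chi^2(Q,P)\le\varepsilon$. Lin et al. (2024) assume that every $Q$ in this ball satisfies $dQ/dP\le M_1$. Under that assumption the constraint $w\le M_1$ is redundant, and $R$ is their DRGE. Given $\varepsilon$ and $M_1$, computing $\hat R(f)$ is a convex program in $n$ variables that uses only the training set.

Since $|\ell_f-\ell_g|\le LM_0\|f-g\|$ pointwise, we always have

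$$|\Delta_{i,S}|,\ |\hat\Delta_{i,S}|\le LM_0\|f_S-f_{S\cup\{i\}}\|. \tag{1}$$

This elementary inequality already implies the theorem of Lin et al. (2024), so it is the baseline to beat.

**Model deviation can reverse the true ranking.** Take the constant kernel $1$, $\lambda=0$, the absolute loss, and $y=x\in\{0,1\}$ with $0<P(y=1)\le1/(4M_1)$. KRR returns the mean label $\bar y$. For a constant model $t\in[0,1/2]$, we have $R(t)=t+a(1-2t)$, where $a=\sup_QQ(y=1)\le1/4$. With probability tending to one, the LOO values are therefore

$$\varphi_i=(1-2a)\frac{\bar y-y_i}{n-1},$$

while the model deviations are $|\bar y-y_i|/(n-1)$. The points with label $1$ have the largest deviation and the lowest value.

We now study the estimation error $\mathcal E(f)=R(f)-\hat R(f)$.

**Theorem 3.2** (Uniform accuracy of increments)**.** Fix $f_0\in\mathcal H$, $r>0$ and $\delta\in(0,1)$, and let $\theta=\sqrt{\ln(3/\delta)/n}$. With probability at least $1-\delta$, all $f,g$ within distance $r$ of $f_0$ satisfy

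$$|\mathcal E(f)-\mathcal E(g)|\le CLM_0M_1\big(\sqrt\theta\,\|f-g\|+\theta r\big). \tag{2}$$

The proof, in Appendix A.1, does not use convexity of $\ell$. The coefficient of the model deviation in Equ. (2) is of order $n^{-1/4}$. However, $f_N$ can fluctuate over a radius $r\approx\sqrt n\,\beta_n$, and then $\theta r\approx\beta_n$. The main theorem removes this remaining term.

### 3.2. In-Sample Improvement as Proxy for Marginal Improvement of DRGE

**Theorem 3.3** (Accuracy of in-sample data values for KRR)**.** Consider KRR under either convention, with any $\lambda\ge0$. Let

$$\kappa_n=CLM_0M_1\,n^{-1/4}.$$

**(a)** For any weights $\pi$ and any $i,j\in N$,

$$\mathbb E\big|(\varphi_i-\varphi_j)-(\hat\varphi_i-\hat\varphi_j)\big|\le\kappa_n\bar\beta .$$

**(b)** For $S=N\setminus\{i\}$,

$$\mathbb E\big|\Delta_{i,S}-\hat\Delta_{i,S}\big|\le\kappa_n\,\|f_S-f_{S\cup\{i\}}\|_2+b_n,$$

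where $b_n=0$ under the averaged convention and $b_n=2LM_1\sqrt\lambda\,n^{-3/2}\,\mathbb E\|f_N\|$ under the fixed convention.

**(c)** For the Shapley value, $\mathbb E|\varphi_i-\hat\varphi_i|\le\kappa_n\bar\beta$. For the Banzhaf value, the same holds with $\bar\beta$ replaced by $\tilde\beta=\big(\sum_{S\subseteq N\setminus\{i\}}\pi_{|S|}\beta_{|S|+1}^2\big)^{1/2}$.

The proof is in Appendix A.3. No density, margin or eigenvalue condition is needed. By Markov's inequality, the probability that two points differ in value by more than $t\bar\beta$ and are nevertheless misordered is at most $\kappa_n/t$. Under the averaged convention with bounded labels and constant $\lambda>0$, we have $\beta_n=O(1/n)$, and the error in (b) is $O(n^{-5/4})$.

Under the fixed convention, deleting any point increases the relative strength of the penalty. The term $b_n$ accounts for this shift, which is common to all points and does not affect rankings. For constant $\lambda$ and bounded $\mathbb E\|f_N\|$, it is $O(n^{-3/2})$. Appendix A.3 shows that it cannot be omitted for this estimator.

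### 3.3. Extending the Guarantee to Other Algorithms

The main property of KRR used in the proof is that one data point has little effect on the influence of another.

**Definition 3.4.** For $a,b\in\{0,1\}$, let $f^{ab}$ be trained on $z_1,\dots,z_k$, with $z_1$ replaced by an independent copy if $a=1$ and $z_2$ replaced by an independent copy if $b=1$. Put $q=f^{11}-f^{10}-f^{01}+f^{00}$. The algorithm has *interaction constant* $\Gamma\ge1$ if

$$\mathbb E\,q(x_3)^2\le\frac{\Gamma^2M_0^2}{k}\,\|f^{10}-f^{00}\|_2^2\qquad\text{for all }3\le k\le n.$$

The second difference $q$ is evaluated only at a training input. It need not be small in $\mathcal H$, which is why KRR satisfies the condition for every ridge parameter.

**Theorem 3.5** (Accuracy under weak interaction)**.** For an algorithm with interaction constant $\Gamma$, statements (a)–(c) of Theorem 3.3 hold with

$$\kappa_n=C\sqrt\Gamma\,LM_0M_1n^{-1/4},\qquad b_n=2LM_1\,\mathbb E\hat P|\bar h|,\qquad \bar h=\frac1n\sum_{j\in N}(f_{N\setminus\{j\}}-f_N).$$

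The proof is in Appendix A.2. Its idea is to perturb a block of $m$ points at once. The additive term in Equ. (2) is then paid once for the whole block, and Khintchine's inequality converts it into an error of order $\beta_n/\sqrt m$ per point. By convexity and weak interaction, linearizing the DRGE over the block costs order $\beta_n\sqrt{m/n}$ per point. The two errors balance at $m\approx\sqrt n$.

**Proposition 3.6** (Examples)**.**

**(a)** KRR has interaction constant $4$ for all $\lambda_k\ge0$.

**(b)** Let $M_0=1$, and let $\ell_{\rm tr}(\cdot,y)$ be convex with its first three derivatives bounded by $1$ in absolute value, as for the logistic loss. If $\lambda_k\ge k^{3/4}$, minimizing $\sum_{j\in S}\ell_{\rm tr}(f(x_j),y_j)+\frac12\lambda_{|S|}\|f\|^2$ has interaction constant $6$.

The proof is in Appendix A.3.

## 4. Characteristics of Distributions That Lead to Large Errors

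Two features of a distribution limit the accuracy of every estimator. The first is a *critical group*, namely a high-loss group of mass close to $1/(1+\varepsilon)$. Moving all mass onto this group uses up the $\chi^2$ budget. If its mass is larger by $n^{-1/2}$, the leftover budget changes the weights within the group by order $n^{-1/4}$.

The second is a *rare point* of mass $1/n$. Without a bound on density ratios, such a point can absorb most of the budget even when it is absent from the sample.

**Theorem 4.1** (Lower bounds for LOO values)**.** Let $\mathcal X=\{-1,0,1\}$, $\Phi(x)=x$ and $\ell(t,y)=|t-y|$. Fix $\varepsilon>0$ and $M_1\in(1+\varepsilon,\infty]$. There are $c,c'>0$ and $n_0$, depending only on $\varepsilon$ and $M_1$, with the following property.

For each $n\ge n_0$ there are distributions $P_0,P_1$ with a common labeling function such that, for KRR under either convention and any $\lambda\ge0$:

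- both distributions satisfy $\beta_n\le c'/(n+\lambda_{n-1})$;
- every estimator $\hat T=\hat T(z_1,\dots,z_n)$ satisfies

$$\max_{P\in\{P_0,P_1\}}\mathbb E\big|\hat T-(\varphi_1-\varphi_2)\big|\ \ge\ \frac{c}{n+\lambda_{n-1}}\times\begin{cases}n^{-1/4},&M_1<\infty,\\ 1,&M_1=\infty.\end{cases}$$

The proof is in Appendix A.4. An estimator of $\varphi_1$ gives one of $\varphi_2$ by swapping the two points, so the lower bound also holds for a single value, with $c/2$ in place of $c$. The factor $n^{-1/4}$ in Theorem 3.3 is thus optimal for LOO already in dimension one. For $M_1=\infty$, no estimator improves uniformly on Equ. (1) by more than a constant factor.

If $\max\{2+2\varepsilon,\,1+1/\varepsilon\}<M_1<\infty$, every atom of our two distributions has mass at least $1/M_1$ for large $n$. The lower bound then holds for the full $\chi^2$-ball under the density-ratio assumption of Lin et al. (2024).

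## 5. Related Work

The robust data value and the model deviation are due to Lin et al. (2024). The Eigen-Value method (2025) is a spectral proxy for data value under distribution shift. Tong et al. (2026) analyze approximations to influence scores, and Cui (2026) studies influence in high-dimensional M-estimation. Our question is the statistical error caused by not knowing the distribution in the robust utility.

Duchi & Namkoong (2021) give upper and lower bounds for estimating the robust risk itself. Levy et al. (2020) bound the bias of the empirical robust risk and the variance of its gradient at a fixed model. They show that this variance need not decay under a $\chi^2$ constraint. Our construction for $M_1=\infty$ adapts their rare-point mechanism into a lower bound for all estimators. The dual representation we use is standard (Rockafellar & Uryasev, 2000; Duchi & Namkoong, 2021).

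Uniformly close convex functions are known to have gradients that are close in suitable weak senses, as in Delalande & Mérigot (2023). Davis & Drusvyatskiy (2022) use this principle to obtain a dimension-free $n^{-1/4}$ rate for gradients of Moreau envelopes of the ordinary risk in generalized linear models. That result compares subgradients at nearby points. Ruan (2024) and Tian & Royset (2025) study when subdifferentials converge uniformly. Lemma A.5 is a discrete form of the convexity principle that applies at the trained model itself, with the randomness of the training set providing the smoothing.

The proof uses the decomposition of Hoeffding (1948) and Efron & Stein (1981). Model deviation is a form of algorithmic stability (Bousquet & Elisseeff, 2002), and Definition 3.4 is an averaged relative of the weak-interaction condition of Maurer & Pontil (2018).

## 6. Conclusion and Future Work

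The training set determines robust data values up to an error of order $n^{-1/4}$ times the model deviation, and this exponent is optimal for LOO. Compared with the theorem of Lin et al. (2024), our main result drops boundedness of the loss and adds convexity. It holds in expectation, and its estimator needs the parameters $\varepsilon$ and $M_1$ that define the target.

Several questions remain open: 1) the optimal dependence on $M_1$, and the optimal exponent when $M_1\le1+\varepsilon$; 2) whether another estimator avoids $b_n$; and 3) extensions to nonsmooth training losses and finite-width neural networks.

## A. Theoretical Results

Write $M=M_1$. In A.1 and A.2 we take $L=M_0=1$, by dividing $\ell$ by $L$ and multiplying the norm of $\mathcal H$ by $M_0$. We use the standard symmetrization, contraction, bounded-differences and Efron–Stein inequalities (Boucheron et al., 2013).

### A.1. Proof for Theorem 3.2

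We first prove a deterministic comparison.

**Lemma A.1.** Let $P,P'$ be probability measures. Let $V_*,V_0,V_1$ be integrable under both, with $V_1-V_0$ bounded. Suppose that for all $t\in\mathbb R$ and $u\in\{0,1\}$,

$$|(P-P')\mathbb 1\{V_*>t\}|\le\theta,\qquad \big|(P-P')\big[(V_u-t)_+-(V_*-t)_+\big]\big|\le\tau .$$

Then

$$\big|(\rho_P-\rho_{P'})(V_1)-(\rho_P-\rho_{P'})(V_0)\big|\le M\sqrt{3\theta}\,\|V_1-V_0\|_\infty+2M\tau .$$

*Proof.* **Step 1: duality.** For $\nu>0$ define

$$\psi_\nu(v)=\max_{0\le a\le M}\Big(av-\frac{\nu a^2}2\Big)=\int_0^M(v-\nu a)_+\,da,$$

$$J_P(V;\eta,\nu)=\eta+\frac\nu2(1+\varepsilon)+P\psi_\nu(V-\eta).$$

The maximizer in $\psi_\nu(V-\eta)$ is $w=\operatorname{clip}_{[0,M]}((V-\eta)/\nu)$. The function $J_P$ is continuously differentiable in $(\eta,\nu)$, with

$$\partial_\eta J_P=1-Pw,\qquad \partial_\nu J_P=\tfrac12(1+\varepsilon-Pw^2).$$

Testing the maximum with $a=1\pm a_0$ for a small $a_0>0$ shows that $J_P\to\infty$ as $|\eta|+\nu\to\infty$. Hence, for each $\mu>0$, it attains its minimum on $\mathbb R\times[\mu,\infty)$. At a minimizer,

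$$Pw=1,\qquad Pw^2\le1+\varepsilon,\qquad Pw^2=1+\varepsilon\ \text{ if }\nu>\mu. \tag{3}$$

So $w$ is feasible in Definition 3.1, and the minimum equals

$$P[wV]+\tfrac\nu2(1+\varepsilon-Pw^2)\le\rho_P(V)+\mu\varepsilon/2 .$$

Conversely, the definition of $\psi_\nu$ gives $J_P\ge P[w'V]$ for every feasible $w'$. The minimum therefore tends to $\rho_P(V)$ as $\mu\downarrow0$. The same holds for $P'$.

**Step 2: a perturbation that does not depend on $V$.** The function $H(t)=(P-P')(V_*-t)_+$ is bounded and $\theta$-Lipschitz. Thus

$$\Pi(\eta,\nu)=\int_0^MH(\eta+\nu a)\,da$$

is bounded, $M\theta$-Lipschitz in $\eta$, and $(M^2\theta/2)$-Lipschitz in $\nu$. The second hypothesis gives

$$\big|J_{P'}(V_u;\cdot)-\big(J_P(V_u;\cdot)-\Pi\big)\big|\le M\tau,\qquad u\in\{0,1\}. \tag{4}$$

Fix an integrable $V$. Let $(\eta,\nu)$ minimize $J_P(V;\cdot)$ and let $(\tilde\eta,\tilde\nu)$ minimize $J_P(V;\cdot)-\Pi$, both over $\mathbb R\times[\mu,\infty)$. Let $w,\tilde w$ be the associated clipped functions. Comparing $(\tilde\eta,\tilde\nu)$ with nearby feasible points gives

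$$|P\tilde w-1|\le M\theta,\qquad P\tilde w^2\le1+\varepsilon+M^2\theta,\qquad P\tilde w^2\ge1+\varepsilon-M^2\theta\ \text{ if }\tilde\nu>\mu. \tag{5}$$

**Step 3: the weights are close.** We claim that

$$P(w-\tilde w)^2\le3M^2\theta. \tag{6}$$

If $\nu=\tilde\nu$, then $w-\tilde w$ has constant sign, so $P(w-\tilde w)^2\le M|P(w-\tilde w)|\le M^2\theta$.

Otherwise, rename the two functions $w_1,w_2$ so that their parameters satisfy $\nu_1<\nu_2$. Before clipping, they are increasing affine functions of $V$ that cross at some height $a_*$, and the second lies between $a_*$ and the first. Clipping is monotone, so $w_2$ lies between $a=\operatorname{clip}_{[0,M]}(a_*)$ and $w_1$. Hence $(w_1-w_2)(w_2-a)\ge0$, which gives

$$(w_1-w_2)^2\le w_1^2-w_2^2-2a(w_1-w_2).$$

Since $\nu_2>\mu$, Equ. (3) and (5) give $Pw_1^2-Pw_2^2\le M^2\theta$ and $|P(w_1-w_2)|\le M\theta$. This proves Equ. (6).

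**Step 4: integration.** For $u\in[0,1]$, put $V_u=V_0+u(V_1-V_0)$. Let $A(u)$ and $\tilde A(u)$ be the two minimum values in Step 2 for $V=V_u$. Both are Lipschitz in $u$.

Freezing a minimizer gives a differentiable upper bound that touches the minimum value at $u$. Therefore, for almost every $u$,

$$A'(u)=P[w(V_1-V_0)],\qquad \tilde A'(u)=P[\tilde w(V_1-V_0)].$$

By Equ. (6), $|A'-\tilde A'|\le M\sqrt{3\theta}\,\|V_1-V_0\|_\infty$. Integrate over $[0,1]$, apply Equ. (4) at both endpoints, and let $\mu\downarrow0$. □

*Proof of Theorem 3.2.* We apply Lemma A.1 with $P'=\hat P$ and $V_*=\ell_{f_0}$. The Dvoretzky–Kiefer–Wolfowitz inequality (Massart, 1990) gives, with probability at least $1-\delta/2$,

$$\sup_t|(P-\hat P)\mathbb 1\{V_*>t\}|\le\sqrt{\ln(4/\delta)/2n}\le C\theta .$$

For $\|f-f_0\|\le r$, put $G_{f,t}=(\ell_f-t)_+-(V_*-t)_+$, so that $|G_{f,t}|\le r$. Its derivative in $t$ is at most $1$ in absolute value and vanishes when $|V_*-t|>r$. With $\chi=\operatorname{clip}_{[-r,r]}$, it follows that

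$$|G_{f,t}-G_{f',t'}|\le|f-f'|+|\chi(V_*-t)-\chi(V_*-t')|.$$

Condition on the sample, and let $\xi_j,\xi_j'$ be independent standard Gaussians. By the Sudakov–Fernique inequality, a centered Gaussian process with larger increment variances has a larger expected supremum. Thus

$$\mathbb E\sup_{f,t}\sum_j\xi_jG_{f,t}(z_j)\le\sqrt2\,\mathbb E\sup_f\sum_j\xi_j(f-f_0)(x_j)+\sqrt2\,\mathbb E\sup_t\sum_j\xi_j'\chi(V_*(z_j)-t).$$

The first expectation on the right is at most $r\sqrt n$. For the second, use $\chi(v)=-r+\int_{-r}^r\mathbb 1\{v>a\}\,da$ and sort the numbers $V_*(z_j)$. This bounds it by $2r$ times the expected maximum of an $n$-step Gaussian random walk started at zero, hence by $4r\sqrt n$ by Doob's inequality.

Rademacher averages are at most $\sqrt{\pi/2}$ times Gaussian averages. Symmetrization therefore gives $\mathbb E\sup_{f,t}\pm(P-\hat P)G_{f,t}\le Cr/\sqrt n$ for each sign. Changing one sample point changes either supremum by at most $2r/n$. So, with probability at least $1-\delta/2$,

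$$\sup_{f,t}|(P-\hat P)G_{f,t}|\le C\theta r .$$

On the intersection of the two events, Lemma A.1 with $V_0=\ell_f$ and $V_1=\ell_g$ gives Equ. (2). □

### A.2. Proof for Theorem 3.5

The next two lemmas allow arbitrary dependence on the sample.

**Lemma A.2.** For square-integrable random elements $F,F'$ of $\mathcal H$,

$$\mathbb E|\mathcal E(F)-\mathcal E(F')|\le CM\big(n^{-1/4}\|F-F'\|_2+n^{-1/2}\|F-\mathbb EF\|_2\big).$$

*Proof.* Put $f_0=\mathbb EF$ and $r_0=\|F-f_0\|_2+\|F-F'\|_2$. We may assume $r_0>0$.

For $j\ge0$, let $\xi_j\ge1$ be the least number for which Equ. (2) holds on the ball of radius $2^jr_0$ with $\theta=\sqrt{\xi_j/n}$. Theorem 3.2 gives $\Pr(\xi_j>u)\le3e^{-u}$. So $\Xi=\sup_j2^{-j}\xi_j$ satisfies $\mathbb E\Xi^2\le\sum_j4^{-j}\mathbb E\xi_j^2\le C$.

Let $Z=1+(\|F-f_0\|+\|F-F'\|)/r_0$, so that $\mathbb EZ^2\le4$. Choose $j$ with $Z\le2^j<2Z$. Both models lie in the $j$-th ball, and $\xi_j\le2Z\Xi$. Hence

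$$|\mathcal E(F)-\mathcal E(F')|\le CM\big(n^{-1/4}(Z\Xi)^{1/4}\|F-F'\|+n^{-1/2}\,\Xi^{1/2}Z^{3/2}r_0\big).$$

Take expectations. Use Cauchy–Schwarz on the first term, and Hölder's inequality with exponents $4$ and $4/3$ on the second. □

For a random $g\in\mathcal H$, define the seminorm $[g]=\mathbb E(P|g|+\hat P|g|)$. Since $w\le M$,

$$|R(f)-R(g)|\le MP|f-g|,\qquad|\hat R(f)-\hat R(g)|\le M\hat P|f-g|. \tag{7}$$

**Lemma A.3.** Let $J\subseteq N$ be fixed and nonempty, with empirical distribution $\hat P_J$. For every random $g\in\mathcal H$,

$$\mathbb E\big|P|g|-\hat P_J|g|\big|\le C|J|^{-1/2}\|g\|_2,\qquad [g]\le2\,\mathbb E\hat P_J|g|+C|J|^{-1/2}\|g\|_2 .$$

*Proof.* Let $\omega=\sup_{\|f\|\le1}\big|(P-\hat P_J)|f|\big|$. Symmetrization and contraction give $\mathbb E\omega\le C|J|^{-1/2}$, and the Efron–Stein inequality gives $\operatorname{Var}\omega\le C/|J|$. Cauchy–Schwarz applied to $\omega\|g\|$ proves the first claim. The second follows by applying the first to both $J$ and $N$. □

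Let $E_i$ integrate out $z_i$. Put $E_T=\prod_{i\in T}E_i$ and $D_i=I-E_i$. These are commuting orthogonal projections. In the next two lemmas, $1\le k\le n$ and

$$F=f_{\{1,\dots,k\}},\qquad s=s_k=\|D_1F\|_2,\qquad\zeta=\Gamma s/\sqrt k .$$

For $T\subseteq\{1,\dots,k\}$, define

$$u_T=F-E_TF,\qquad Q_T=\sum_{i\in T}D_iF-u_T .$$

**Lemma A.4.** For every $T$, $\|u_T\|_2\le\sqrt{|T|}\,s$. If $k\ge3$ and $|T|\le k/2$, then $[Q_T]\le C|T|\zeta$. If $k\ge3$, then $\big[\sum_{i\le k}D_iF\big]\le Ck\zeta$.

*Proof.* Use the orthogonal decomposition $F=\sum_{A\subseteq T}F_A$, where $F_A=\big(\prod_{i\in A}D_i\big)E_{T\setminus A}F$. Then

$$u_T=\sum_{A\ne\emptyset}F_A,\qquad Q_T=\sum_{A\ne\emptyset}(|A|-1)F_A .$$

The first claim follows from $\|u_T\|_2^2\le\sum_A|A|\,\|F_A\|_2^2=|T|s^2$. Since $(|A|-1)^2\le|A|(|A|-1)$ for $A\ne\emptyset$,

$$\|Q_T\|_2^2\le\sum_{i,j\in T,\ i\ne j}\|D_iD_jF\|_2^2\le|T|^2s^2 .$$

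For $l\in\{1,\dots,k\}\setminus T$, evaluation at $x_l$ commutes with $E_i$ for all $i\in T$. The same argument, applied to the scalar $F(x_l)$, and symmetry give

$$\mathbb E\,Q_T(x_l)^2\le|T|^2\,\mathbb E\,(D_1D_2F)(x_3)^2 .$$

Now $D_1D_2F$ is the expectation of $q$ in Definition 3.4 over the two independent copies, and $\|f^{10}-f^{00}\|_2^2=2s^2$. By Jensen's inequality, the right side is at most $2|T|^2\zeta^2$. Lemma A.3 with $J=\{1,\dots,k\}\setminus T$ proves the second claim.

For the third, split $\{1,\dots,k\}$ into three sets of size at most $k/2$. Each contributes at most $[u_T]+[Q_T]\le2\sqrt k\,s+Ck\zeta\le Ck\zeta$. □

**Lemma A.5.** $\ \mathbb E|\mathcal E(F)-\mathcal E(E_1F)|\le CM\sqrt\Gamma\,n^{-1/4}s$.

*Proof.* For $n<16$, this holds because $\mathcal E$ is $2$-Lipschitz. For $k<\Gamma\sqrt n$, it follows from Lemma A.2 and $\|F-\mathbb EF\|_2\le\sqrt k\,s$. In the remaining case $k\ge4$, and we set

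$$m=\lfloor k/(\Gamma\sqrt n)\rfloor\in[1,k/2].$$

Both $R$ and $\hat R$ are convex and $1$-Lipschitz. Let $G$ and $\hat G$ be their subgradients of least norm at $F$. These are measurable, being limits of gradients of Moreau envelopes, and they are invariant under permutations of $z_1,\dots,z_k$. By Equ. (7), every random $g$ satisfies

$$\mathbb E|\langle G,g\rangle|+\mathbb E|\langle\hat G,g\rangle|\le M[g].$$

By symmetry, $\mathbb E\langle G,D_iF\rangle=\frac1k\mathbb E\langle G,\sum_{j\le k}D_jF\rangle$, and likewise for $\hat G$. Lemma A.4 then gives, for $|T|\le m$,

$$|\mathbb E\langle G,u_T\rangle|+|\mathbb E\langle\hat G,u_T\rangle|\le CM|T|\zeta . \tag{8}$$

**Step 1: linearization errors.** Define the nonnegative variables

$$B_T=R(E_TF)-R(F)+\langle G,u_T\rangle,\qquad\hat B_T=\hat R(E_TF)-\hat R(F)+\langle\hat G,u_T\rangle .$$

With $Y_T=\langle G-\hat G,u_T\rangle$, they satisfy

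$$\mathcal E(F)-\mathcal E(E_TF)=Y_T-B_T+\hat B_T . \tag{9}$$

Jensen's inequality gives $\mathbb ER(E_TF)\le\mathbb ER(F)$. So, for $|T|\le m$,

$$\mathbb EB_T\le CM|T|\zeta . \tag{10}$$

The function $\hat R$ depends on $z_1$, so we compare it with $\hat R'(f)=\rho_{\hat P_{N\setminus\{1\}}}(\ell_f)$. Apply Lemma A.1 to the two empirical measures, with $V_*=V_0=\ell_f$, $V_1=\ell_g$, $\theta=1/n$ and $\tau=2\|f-g\|/n$. It shows that $\hat R-\hat R'$ is $6Mn^{-1/2}$-Lipschitz for every sample. Jensen's inequality in $z_1$ gives $\mathbb E\hat R'(E_1F)\le\mathbb E\hat R'(F)$. Together with Equ. (8), this yields

$$\mathbb E\hat B_{\{1\}}\le6Mn^{-1/2}s+CM\zeta\le CM\zeta . \tag{11}$$

**Step 2: blocks.** Let $|T|\le m$, and put

$$\Lambda=M\big(n^{-1/4}\sqrt m\,s+\sqrt{k/n}\,s+m\zeta\big).$$

Since $\hat B_T\ge0$, Equ. (9) gives $(Y_T)_+\le|\mathcal E(F)-\mathcal E(E_TF)|+B_T$. Lemmas A.2 and A.4 and Equ. (10) bound the expectation of the right side by $C\Lambda$. By Equ. (8),

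$$\mathbb E|Y_T|=2\,\mathbb E(Y_T)_+-\mathbb EY_T\le C\Lambda .$$

Write $Y_i=Y_{\{i\}}$. Since $\sum_{i\in T}Y_i=Y_T+\langle G-\hat G,Q_T\rangle$, Lemma A.4 gives

$$\mathbb E\Big|\sum_{i\in T}Y_i\Big|\le C\Lambda . \tag{12}$$

**Step 3: single points.** Let $\sigma_1,\dots,\sigma_m$ be uniform signs, independent of each other and of the data. Given the signs, $\sum_{i\le m}\sigma_iY_i$ is a difference of two sums covered by Equ. (12). Given the data, Khintchine's inequality and Cauchy–Schwarz give

$$\mathbb E_\sigma\Big|\sum_{i\le m}\sigma_iY_i\Big|\ge\Big(\frac12\sum_{i\le m}Y_i^2\Big)^{1/2}\ge\frac1{\sqrt{2m}}\sum_{i\le m}|Y_i| .$$

The $Y_i$ are identically distributed, so $\mathbb E|Y_1|\le C\Lambda/\sqrt m$. Equ. (9)–(11) with $T=\{1\}$ now give

$$\mathbb E|\mathcal E(F)-\mathcal E(E_1F)|\le CMs\Big(n^{-1/4}+\sqrt{\frac k{nm}}+\Gamma\sqrt{\frac mk}\Big).$$

Since $k/(2\Gamma\sqrt n)\le m\le k/(\Gamma\sqrt n)$, the lemma follows. □

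*Proof of Theorem 3.5.* By Equ. (1), we may assume $n\ge16$ and $\Gamma\le\sqrt n$.

Let $|S|=k-1$ and $i\notin S$. Since $D_if_S=0$, we have $s_k\le\beta_k$. For $k<n$ and a further index $j\notin S\cup\{i\}$, the triangle inequality through $f_{S\cup\{i,j\}}$ gives

$$s_k=\|f_{S\cup\{i\}}-f_{S\cup\{j\}}\|_2/\sqrt2\le\sqrt2\,\beta_{k+1}.$$

**(a)** Put $d_i=\varphi_i-\hat\varphi_i$. For $i\ne j$, expanding the definition gives

$$d_i-d_j=\sum_{S\subseteq N\setminus\{i,j\}}(\pi_{|S|}+\pi_{|S|+1})\big(\mathcal E(f_{S\cup\{j\}})-\mathcal E(f_{S\cup\{i\}})\big).$$

Because $E_if_{S\cup\{i\}}=E_jf_{S\cup\{j\}}$, two applications of Lemma A.5 bound the expected absolute value of the last factor by $CM\sqrt\Gamma\,n^{-1/4}s_{|S|+1}$. It remains to note that

$$\sum_{S\subseteq N\setminus\{i,j\}}(\pi_{|S|}+\pi_{|S|+1})s_{|S|+1}\le\sqrt2\sum_{S\subseteq N\setminus\{i,j\}}\big(\pi_{|S|}\beta_{|S|+1}+\pi_{|S|+1}\beta_{|S|+2}\big)=\sqrt2\,\bar\beta .$$

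**(b)** Write $f_{-i}=f_{N\setminus\{i\}}$. By Lemma A.5 and Equ. (7),

$$\mathbb E|\mathcal E(f_{-i})-\mathcal E(f_N)|\le CM\sqrt\Gamma\,n^{-1/4}\beta_n+M[f_{-i}-E_if_N].$$

Since $E_if_{-j}=E_jf_{-i}$ for $j\ne i$,

$$f_{-i}-E_if_N=\frac1n\sum_{j\ne i}D_jf_{-i}+E_i\bar h .$$

By Lemma A.4 with $k=n-1$, the first term has seminorm at most $C\Gamma\beta_n/\sqrt n\le C\sqrt\Gamma\,n^{-1/4}\beta_n$. For the second, $\|E_i\bar h\|_2\le\|\bar h\|_2\le\beta_n$. Lemma A.3, Jensen's inequality and Lemma A.3 again give

$$[E_i\bar h]\le2\,\mathbb EP|E_i\bar h|+\frac{C\beta_n}{\sqrt n}\le2\,\mathbb EP|\bar h|+\frac{C\beta_n}{\sqrt n}\le2\,\mathbb E\hat P|\bar h|+\frac{C\beta_n}{\sqrt n}.$$

**(c)** By (a), it suffices to bound $\mathbb E|\bar d|$, where $\bar d=\frac1n\sum_jd_j$.

For the Shapley value, efficiency gives $\bar d=(\mathcal E(f_\emptyset)-\mathcal E(f_N))/n$. The model $f_\emptyset$ is deterministic, and $\|f_N-f_\emptyset\|_2\le\sum_{k\le n}\beta_k=n\bar\beta$. Lemma A.2 with $F=f_\emptyset$ gives $\mathbb E|\bar d|\le CMn^{-1/4}\bar\beta$.

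For the Banzhaf value, let $\mathbf S$ be a uniform subset of $N$, independent of the data. Let $f_0$ be the mean of $f_{\mathbf S}$ over both sources of randomness. Collecting the coefficient of each subset, and using $\mathbb E(2|\mathbf S|-n)=0$, gives

$$\bar d=-\frac2n\,\mathbb E_{\mathbf S}\big[(2|\mathbf S|-n)\big(\mathcal E(f_{\mathbf S})-\mathcal E(f_0)\big)\big].$$

The Efron–Stein inequality for the independent pairs $(z_j,\mathbb 1\{j\in\mathbf S\})$, applied coordinatewise in $\mathcal H$, gives

$$\|f_{\mathbf S}-f_0\|_2^2\le\sum_j\|f_{\mathbf S}-f_{\mathbf S\setminus\{j\}}\|_2^2=n\tilde\beta^2/2 .$$

Apply Lemma A.2 with $F=f_0$ for each fixed subset, and then Cauchy–Schwarz over $\mathbf S$. Since $\mathbb E(2|\mathbf S|-n)^2=n$, we obtain $\mathbb E|\bar d|\le CMn^{-1/4}\tilde\beta$. Finally, $\bar\beta\le\tilde\beta$. □

### A.3. Proofs for Proposition 3.6 and Theorem 3.3

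Put $\Phi_j=\Phi(x_j)$ and $\Sigma_S=\sum_{j\in S}\Phi_j\otimes\Phi_j$. For every $\lambda_{|S|}\ge0$, KRR satisfies

$$(\Sigma_S+\lambda_{|S|}I)f_S=\sum_{j\in S}y_j\Phi_j . \tag{13}$$

*Proof of Proposition 3.6.* Write $f=f^{00}$, $h=f^{10}-f$ and $g=f^{01}-f$. Then $\|g\|_2=\|h\|_2$ and $\|q\|_2\le2\|h\|_2$.

**(a)** Let $A^{ab}$ be the operator in Equ. (13) for the sample defining $f^{ab}$. Then $A^{ab}=A^{00}+aW_1+bW_2$. Each $W_j$ is a difference of two positive operators of norm at most $M_0^2$, so $\|W_j\|_{\rm op}\le M_0^2$.

In the alternating sum of the four normal equations, the right sides cancel. What remains is

$$A^{11}q=-W_2h-W_1g .$$

Taking the inner product with $q$ gives

$$\sum_{l=3}^kq(x_l)^2\le\langle q,A^{11}q\rangle\le M_0^2\|q\|\,(\|h\|+\|g\|).$$

By symmetry and Cauchy–Schwarz, $(k-2)\,\mathbb Eq(x_3)^2\le4M_0^2\|h\|_2^2$. The claim follows from $k-2\ge k/3$.

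**(b)** Put $\tilde f=f+h+g$. Evaluate the gradient of objective $11$ at $\tilde f$. Subtract the gradients of objectives $10$ and $01$ at their minimizers, and add that of objective $00$ at its minimizer. These last three gradients are zero.

In this alternating sum, the penalty terms cancel. Each of the $k-2$ shared points contributes a second difference of $\ell_{\rm tr}'$ times a feature vector, of norm at most $\|h\|\|g\|$. The point $z_1$ and its copy each contribute at most $\|g\|$. The point $z_2$ and its copy each contribute at most $\|h\|$. Strong convexity gives

$$\lambda_k\|q\|=\lambda_k\|f^{11}-\tilde f\|\le k\|h\|\|g\|+2\|h\|+2\|g\|.$$

The gradient of objective $01$ at $f$ has norm at most $2$, so $\|g\|\le2/\lambda_k$. Therefore

$$\|q\|_2\le(2k/\lambda_k^2+4/\lambda_k)\|h\|_2\le6k^{-1/2}\|h\|_2 .$$

Since $|q(x_3)|\le\|q\|$, the claim follows. □

*Proof of Theorem 3.3.* By Theorem 3.5 and Proposition 3.6(a), it remains to bound $\mathbb E\hat P|\bar h|$.

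Put $h_j=f_{-j}-f_N$, $u=\sum_jh_j=n\bar h$ and $r_j=y_j-f_N(x_j)$. Equ. (13) gives $\sum_jr_j\Phi_j=\lambda_nf_N$ and

$$(\Sigma_N+\lambda_{n-1}I-\Phi_j\otimes\Phi_j)h_j=(\lambda_n-\lambda_{n-1})f_N-r_j\Phi_j .$$

Summing over $j$ gives

$$(\Sigma_N+\lambda_{n-1}I)u=\sum_jh_j(x_j)\Phi_j-\lambda'f_N,\qquad\lambda'=n\lambda_{n-1}-(n-1)\lambda_n .$$

Here $\lambda'=0$ under the averaged convention, and $\lambda'=\lambda_{n-1}=\lambda$ under the fixed convention. Take the inner product with $u$, and use

$$u(x_j)h_j(x_j)\le\tfrac12u(x_j)^2+\tfrac12M_0^2\|h_j\|^2,\qquad|\langle u,f_N\rangle|\le\|u\|^2+\tfrac14\|f_N\|^2 .$$

This gives $\sum_ju(x_j)^2\le M_0^2\sum_j\|h_j\|^2+\frac12\lambda'\|f_N\|^2$. Hence

$$\mathbb E\hat P|\bar h|\le n^{-3/2}\,\mathbb E\Big(\sum_ju(x_j)^2\Big)^{1/2}\le\frac{M_0\beta_n}n+\sqrt{\lambda'}\,n^{-3/2}\,\mathbb E\|f_N\| .$$

The first term is absorbed into $\kappa_n\beta_n$. □

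**Remark on $b_n$.** Take the kernel $1+\mathbb 1\{x=x'\}$, inputs uniform on a finite set, $y=1$, the loss $(1/2-t)_+$, and the fixed convention with $\lambda=n$. Then $\beta_n=O(1/n)$ and $b_n=O(M_1/n)$.

On $k$ distinct inputs, KRR predicts $(k+1)/(k+1+n)$ at its training points and $k/(k+1+n)$ elsewhere. Let the size of the input set tend to infinity with $n$ fixed. The LOO value converges in probability to $\frac1{2n}-\frac1{4n+2}>\frac1{4n}$, whereas its in-sample estimate is at most $M_1/(2n^2)$ on distinct inputs. So $b_n$ has the correct order in this example.

### A.4. Proof for Theorem 4.1

*Proof.* We use distributions with mass $p/2$ at each of $x=\pm1$ and mass $1-p$ at $x=0$. The label at $\pm1$ is $1$. KRR returns $f_S(x)=\vartheta_Sx$, where

$$\vartheta_S=\frac{\sum_{j\in S}x_j}{\sum_{j\in S}x_j^2+\lambda_{|S|}}\in[-1,1]$$

and $0/0=0$. The losses at $\pm1$ are $1\mp\vartheta_S$. Write $R_a(\vartheta)$ for the DRGE under $P_a$, and put $\Lambda=n+\lambda_{n-1}$.

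**Model deviation.** Let $B=\sum_{j\ge2}x_j^2\sim\operatorname{Bin}(n-1,p)$. Under either convention,

$$|\vartheta_N-\vartheta_{N\setminus\{1\}}|\le\frac2{1+B+\lambda_{n-1}}+\frac{|\vartheta_{N\setminus\{1\}}|}n .$$

The last term is at most $1/\Lambda$, since $|\vartheta_{N\setminus\{1\}}|\le n/\Lambda$. Also,

$$\mathbb E(1+B+\lambda_{n-1})^{-2}\le\min\{(1+\lambda_{n-1})^{-2},\,2(np)^{-2}\}.$$

In both constructions below, $p$ is bounded away from zero, so $\beta_n\le c'/\Lambda$.

**Reduction to slopes.** Let $W=\sum_{j\ge3}x_j$. On the event $\{x_1=1,\ x_2=-1,\ W\ge1\}$, the target $\varphi_1-\varphi_2$ under $P_a$ is

$$T_a=R_a\Big(\frac{W-1}V\Big)-R_a\Big(\frac{W+1}V\Big),\qquad V=1+\sum_{j\ge3}x_j^2+\lambda_{n-1}\le\Lambda .$$

Suppose a subevent $\mathcal A$ has three properties:

1. $P_0^n(\mathcal A)\ge c_1>0$.
2. $P_1^n(\{z\})\ge c_2P_0^n(\{z\})$ for every sample $z\in\mathcal A$, where $0<c_2\le1$.
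3. On $\mathcal A$, the difference quotients of $R_0$ and $R_1$ between $(W-1)/V$ and $(W+1)/V$ differ by at least $\gamma$.

Then the triangle inequality on $\mathcal A$ gives

$$\mathbb E_{P_0}|\hat T-T_0|+\mathbb E_{P_1}|\hat T-T_1|\ge2c_1c_2\gamma/\Lambda . \tag{14}$$

We also use a fact about convex functions. If $R(0)\le R(\vartheta)\le R(0)+K\vartheta^2/2$ on $[0,2t]$, then every difference quotient of $R$ on $[0,t]$ is at most

$$\frac{R(2t)-R(t)}t\le2Kt . \tag{15}$$

**The case $M_1<\infty$.** Give $x=0$ the label $0$, so that its loss is $0$. Put $\sigma=n^{-1/4}$, and let $P_0,P_1$ have parameters

$$p_0=\frac1{1+\varepsilon},\qquad p_1=\frac{1+\sigma^2}{1+\varepsilon}.$$

Under $P_0$, the feasible weight $w=|x|/p_0$ and Cauchy–Schwarz give

$$1\le R_0(\vartheta)\le\sqrt{(1+\varepsilon)p_0(1+\vartheta^2)}\le1+\vartheta^2/2 .$$

Under $P_1$, we claim that $R_1(\vartheta)=1+\sigma\vartheta$ for $0\le\vartheta\le\sigma$. The weights $w(0)=0$ and $w(\pm1)=(1\mp\sigma)/p_1$ attain this value. They are feasible for large $n$ because $M_1>1+\varepsilon$. Conversely, for $\eta=1-\vartheta/\sigma\ge0$, Cauchy–Schwarz gives

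$$R_1(\vartheta)\le\eta+\sqrt{(1+\varepsilon)P_1(\ell_f-\eta)_+^2}=1-\frac\vartheta\sigma+\frac{(1+\sigma^2)\vartheta}\sigma=1+\sigma\vartheta .$$

Take

$$\mathcal A=\Big\{x_1=1,\ x_2=-1,\ 1\le W\le\sqrt n,\ \sum_jx_j^2\ge np_0\Big\}.$$

Under $P_0$, the pair $(x,x^2)$ has a nonsingular covariance matrix. The bivariate central limit theorem gives property 1.

The likelihood ratio is increasing in $\sum_jx_j^2$. On $\mathcal A$ it is therefore at least $\exp\big(-n\,\mathrm{KL}(\operatorname{Ber}(p_0)\,\|\operatorname{Ber}(p_1))\big)$. Since $p_1-p_0=O(n^{-1/2})$, property 2 follows.

On $\mathcal A$, both arguments $(W\pm1)/V$ lie in $[0,t]$ with $t=(\sqrt n+1)/(np_0-1)=O(n^{-1/2})$. On this interval $R_1$ has slope $\sigma$ for large $n$, while the difference quotients of $R_0$ are at most $2t$ by Equ. (15). Property 3 thus holds with $\gamma=n^{-1/4}/2$, and Equ. (14) proves this case.

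**The case $M_1=\infty$.** Give $x=0$ the label $2$, so that its loss is $2$. Put $\alpha=1/n$, $p_0=1$ and $p_1=1-\alpha$. For $\vartheta\in[0,1]$,

$$R_0(\vartheta)=1+b\vartheta,\qquad b=\min\{1,\sqrt\varepsilon\}.$$

Under $P_1$, the loss has mean $1+\alpha$ and variance $(1-\alpha)(\alpha+\vartheta^2)$. For large $n$,

$$1+\alpha+\sqrt{\varepsilon\alpha(1-\alpha)}\le R_1(\vartheta)\le1+\alpha+\sqrt{\varepsilon(1-\alpha)(\alpha+\vartheta^2)} .$$

The upper bound is Cauchy–Schwarz. The lower bound comes from the symmetric distribution $Q$ with $Q(x=0)=\alpha+\sqrt{\varepsilon\alpha(1-\alpha)}$. It follows that

$$R_1(0)\le R_1(\vartheta)\le R_1(0)+\sqrt{\varepsilon n}\,\vartheta^2/2 .$$

Let $a=b/(8\sqrt\varepsilon)$, and take

$$\mathcal A=\{x_1=1,\ x_2=-1,\ 1\le W\le a\sqrt n,\ x_j\ne0\text{ for all }j\}.$$

The central limit theorem gives property 1. The likelihood ratio on $\mathcal A$ is $(1-1/n)^n\ge1/4$, which gives property 2. For large $n$, both arguments lie in $[0,2a/\sqrt n]$. By Equ. (15), the difference quotients of $R_1$ there are at most $4a\sqrt\varepsilon=b/2$. Property 3 holds with $\gamma=b/2$, and Equ. (14) completes the proof. □
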